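# Regression Tree Learning in Data Streams: One Summary for All Profiles

Claude

*Autonomous unpublished manuscript*

***Abstract*—We present a summary of a data stream from which the mean squared error of all candidate nodes of a regression tree can be estimated simultaneously. Kutzkov, Niepert and Ahmed handle one node of Jaccard similarity $\alpha$, fixed in advance, with $O(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ space per feature value. Extending their guarantee to all nodes multiplies the space by the number of feature values. We show that $O(\alpha^{-1}\varepsilon^{-2}\log(2/\alpha))$ weighted examples per feature value serve all nodes of similarity at least $\alpha$, at any depth and for any number of features, and that this size is optimal. A one-pass algorithm attains it up to the cube of a doubly logarithmic factor. The error bound is also stronger: it is invariant under shifts of the target, and it becomes relative under a centered similarity condition. The smallest summary is found by exhaustive search, while a variant that is larger by logarithmic factors processes each example in linear time.**

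## I. Introduction

A tree learner compares exponentially many partitions of the feature values and keeps the one that looks best. If it works from a sketch, its choices depend on the errors of that sketch. An accuracy guarantee for a node fixed in advance therefore does not cover the nodes it actually selects. In this paper we determine the size of a summary that is accurate for all nodes at once.

**Previous work.** Suppose that examples have $k$ discrete features with $N$ values in total. A node is described by a *profile* $P$, a conjunction of disjunctions of feature values. Let $U$ be the set of examples that have at least one value mentioned in $P$, and let $\|P\|_\ell$ be the sum of the $\ell$-th powers of the targets in $P$.

Theorem 1 of Kutzkov, Niepert and Ahmed [1] considers a fixed profile with $\|P\|_\ell\ge\alpha\|U\|_\ell$ for $\ell=0,1,2$. It estimates $MSE(P)$ within $O(\varepsilon\|P\|_2/\|P\|_0)$, with probability $1-\delta$, using $O(\frac1{\alpha\varepsilon^2}\log\frac1\delta)$ words per feature value. Related lower bounds for separately sketched sets appear in [2]. A union bound over all profiles gives $O(N/(\alpha\varepsilon^2))$ words per value, which is quadratic space overall.

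The streaming algorithms in [3], [4] find a single split, and the tree coresets in [5] concern signals on an ordered grid. A uniform sample preserves all counts [6], but its size depends on the share of $P$ in the whole stream, which may be far below $\alpha$.

The closest simultaneous guarantees are the additive sparsifiers of Bansal, Svensson and Trevisan [7] and of Pelleg and Živný [8]. For constant $k$, they keep $O(N\varepsilon^{-2}\log\frac1\varepsilon)$ examples. They preserve counts up to $\varepsilon$ times the sum of the volume of the mentioned values and an average-degree term. Even without the latter term, our setting requires accuracy $\alpha\varepsilon$, so their size is quadratic in $1/\alpha$. Purely multiplicative sparsifiers, as studied in [9], [10], cannot be small here, since a profile can isolate any single combination of values.

**Our Contribution.**

- Every data set has a weighted subset of $O(\frac{\log(2/\alpha)}{\alpha\varepsilon^2})$ examples per feature value that gives the guarantee of [1] for all profiles together. Building it in one pass costs a further factor $(\log\log(nNW/\delta))^3$, for $n$ examples with targets bounded by $W$ (Theorem 1).
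- The error bound is never worse than that of [1], up to a constant, and can be smaller by an unbounded factor. It gives a $(1+O(\varepsilon))$-approximation guarantee for the learnt tree when the leaves satisfy a similarity condition (Corollary 1). For a single profile, the stronger bound holds in the same expected space as in [1] (Proposition 1).
- The subset size is optimal up to a constant, including the factor $\log(1/\alpha)$. Moreover, any data structure with the simultaneous guarantee needs $\Omega(\frac{k\log(1/\alpha)}{\alpha\varepsilon^2})$ bits per value (Theorem 3).

A stored example occupies $O(k)$ words. Up to logarithmic factors, we thus replace the factor $N$ of the union bound by $k$, and the factor $k$ is necessary.

**Organization of the paper.** Section II fixes notation, Section III explains the ideas, and Section IV gives the algorithm. Section V analyzes mean squared error and Section VI least absolute deviation. Section VII discusses time, Section VIII proves the lower bounds, and Section IX concludes.

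## II. Preliminaries

**Problem definition.** The $k$ features have disjoint domains whose union $X$ has size $N$. An example $e$ has one value of each feature and a target $w_e$. We also write $e$ for its set of values. The stream is fixed in advance and has at most $n\ge2$ examples, with integer targets of absolute value at most $W\ge1$.

We assume $0<\varepsilon\le1/10$, $0<\alpha\le1$ and $0<\delta\le1/2$. A word has $O(\log(nNW/(\alpha\varepsilon)))$ bits. Space per feature value means total space divided by $N$.

For $S\subseteq X$ and an integer $t\ge1$, let
$$P(S,t)=\{e:|e\cap S|\ge t\},\qquad U(S)=P(S,1).$$
A profile $V_1\wedge\dots\wedge V_t$, where the $V_i$ are sets of values of distinct features, selects exactly $P(V_1\cup\dots\cup V_t,t)$. Disjunctions on the same feature can be intersected beforehand, which only shrinks $U$. We write $P$ and $U$ when $S$ and $t$ are understood.

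**Notation.** In a weighted set, each example has a multiplicity $\rho_e>0$. In the input, all multiplicities are 1. For a set $A$ of examples and a prediction $c\in\mathbb R$, put
$$\|A\|_\ell=\sum_{e\in A}\rho_ew_e^\ell,\qquad Q_A(c)=\sum_{e\in A}\rho_e(w_e-c)^2 .$$

*Definition 1:* An *$(\varepsilon,\alpha)$-coreset* of a weighted set is a subset with new multiplicities such that, for all $S$, $t$ and $c$,
$$|\tilde Q_P(c)-Q_P(c)|\le\varepsilon\,\Phi(c),\qquad\text{where }\ \Phi(c)=Q_P(c)+\alpha Q_U(c).\tag{1}$$
A tilde marks a quantity computed on the coreset.

**Regression trees.** The leaves of a tree are profiles that partition the examples. A leaf $P$ with prediction $c$ contributes $Q_P(c)$ to the loss of the tree. The best prediction is the mean $\mu(P)$, and $MSE(P)=Q_P(\mu(P))/\|P\|_0$.

## III. Overview

**Motivation.** Min-wise sketches do fail on profiles that depend on the sketch. Let one feature have the constant value $x$, and let a second have $N-1$ equally frequent values. Given the $s$ examples sampled for $x$, let $V$ consist of the values of the second feature that occur in none of them. The profile $\{x\}\wedge V$ has similarity at least $1-s/(N-1)$, but its estimated similarity is 0. A simultaneous guarantee from these sketches therefore needs $s=\Omega(N)$.

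**Main ideas.** We repeatedly shrink the data by a constant factor. A random halving is inaccurate on some profiles, and we repair it. Whenever a profile is inaccurate, we freeze the relevant examples of its union $U$ at their old multiplicities.

The main step is to show that few examples are frozen. The entire sequence of repairs can be encoded by two quadratic inequalities with few parameters. A VC bound then limits the sum of all repaired errors, while each repair accounts for an error proportional to the number of examples it freezes.

Several ingredients are borrowed. Iterated partial reweighting is the scheme used in [9]. We reserve disjoint barycentric spanners [11], in the manner of the sparse certificates of [12]. Removing a small exceptional part to restore concentration is familiar from sparse random graphs [13]. Our encoding extends the classical representation of a decision list by geometrically decreasing weights. The stream is first thinned with online leverage scores [14] and then passed to merge-and-reduce [15], a combination taken from [16].

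**Applications.** Property (1) is a statement about all profiles and all predictions. One summary can therefore be reused for greedy splitting, pruning and exhaustive search, with no increase in the failure probability.

## IV. Proposed Solution

### A. Regression tree learnt from the summary

The summary is a weighted data set, so any learner that accepts weights can run on it. Call a profile *$\beta$-regular* in a weighted set if $Q_P(c)\ge\beta Q_U(c)$ for all $c$. This is a shift-invariant version of the similarity condition, and testing it amounts to checking that a quadratic is nonnegative. Our learner admits the leaves that are $2\alpha$-regular in the summary.

### B. Data summarization

Each example is assigned to one of its values, its *owner*. Value $x$ stores the three coefficients of $L_x(c)=\sum(w_e-c)^2$, where the sum is over the examples it owns.

For a new example $e$ and $x\in e$, let $\lambda(e,x)$ be the least $\lambda$ such that
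$$(w_e-c)^2\le\lambda\big(L_x(c)+(w_e-c)^2\big)\quad\text{for all }c .$$
This is the usual leverage score $1/i+(w_e-\mu)^2/\Sigma$, with $0/0=0$. Here $i$, $\mu$ and $\Sigma$ are the number, the mean and the sum of squared deviations of the owned targets together with $w_e$.

The algorithm is shown in Figure 1. We call lines 3–6 the *sampler*. REDUCE returns an $(\varepsilon/(4h),\alpha)$-coreset with at most $b$ examples. The parameters $s,b,h$ are set in Section V.

```
PROCESSSTREAM
1: L_x = 0 for all x in X
2: for each example e do
3:    x = argmax of λ(e,x) over x in e;  λ_e = λ(e,x)
4:    L_x(c) = L_x(c) + (w_e − c)²
5:    ρ_e = max(1, floor(1/(s·λ_e)))
6:    with probability 1/ρ_e, add e to the buffer with multiplicity ρ_e
7:    if the buffer holds b examples, move them to a block of level 0
8:    while two blocks have the same level i do
9:       replace them by REDUCE(their union), a block of level i+1
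10: return the union of the buffer and all blocks
```
Fig. 1. Construction of the summary.

## V. Mean Squared Error

We use three standard facts.

*Fact 1 ([6]):* There is a constant $C_0$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set $E$, of VC dimension at most $d$, where $d\ge1$. Let $\eta,\delta'\in(0,1)$ and $\nu>0$. Draw at least
$$\frac{C_0}{\eta^2\nu}\Big(d\log(2+1/\nu)+\log(1/\delta')\Big)$$
independent uniform elements of $E$. With probability at least $1-\delta'$, for every $F\in\mathcal F$ the fraction of draws in $F$ is within $\eta(|F|/|E|+\nu)$ of $|F|/|E|$.

This is usually stated for $\nu\le1/2$. For larger $\nu$ it is trivial if $\eta\nu\ge1$, and otherwise follows from the case with parameters $\eta\nu/2$ and $1/2$.

*Fact 2 (Warren's bound, see [17]):* For each $e\in E$, let $g_e,g'_e$ be real polynomials of degree at most 2 in $d$ variables. The sets $\{e:g_e(\omega)>0,\ g'_e(\omega)>0\}$, for $\omega\in\mathbb R^d$, form a family of VC dimension $O(d)$.

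*Fact 3 (Bernstein's inequality):* Let $Z$ be a sum of independent centered variables with values in $[-1,1]$, and let $\mathrm{Var}\,Z\le v$. For $0<\eta\le1/2$ and $\tau>0$,
$$\Pr[|Z|>\eta v+\tau/\eta]\le2\exp(-\tau).$$

*Lemma 1:* A union of $(\varepsilon,\alpha)$-coresets of disjoint sets is an $(\varepsilon,\alpha)$-coreset of their union. Taking coresets successively, with accuracies $\varepsilon_i$ of sum $\sigma\le1/3$, yields a $(2\sigma,\alpha)$-coreset.

*Proof:* The first claim holds because $Q_P$ and $\Phi$ are additive. For the second, apply (1) to $P$ and to $U$ to get $\tilde\Phi\le(1+3\varepsilon_i)\Phi$ in step $i$. The total error is at most $\Phi$ times
$$\sum_i\varepsilon_i\prod_{j<i}(1+3\varepsilon_j)\le\frac{\exp(3\sigma)-1}{3}\le2\sigma.\qquad\square$$

*Lemma 2:* Suppose that $\|P\|_0\ge\alpha\|U\|_0>0$ and that (1) holds for $P$ and all $c$. Then
$$|\widetilde{MSE}(P)-MSE(P)|\le15\varepsilon\,\min_c\frac{Q_P(c)+\alpha Q_U(c)}{\|P\|_0}.\tag{2}$$

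*Proof:* Write $p=\|P\|_0$. Dividing (1) by $c^2$ and letting $c\to\infty$ gives $|\tilde p-p|\le2\varepsilon p$.

Fix $c$. Every $c'$ satisfies $\Phi(c')\le2\Phi(c)+4p(c-c')^2$. The minimizers $\mu$ of $Q_P$ and $\tilde\mu$ of $\tilde Q_P$ satisfy
$$p(\mu-c)^2\le Q_P(c)\le\Phi(c),\qquad\tilde p(\tilde\mu-c)^2\le\tilde Q_P(c)\le(1+\varepsilon)\Phi(c).$$
Hence $\Phi$ is at most $10\Phi(c)$ at both minimizers. By (1), the two minima differ by at most $10\varepsilon\Phi(c)$. The error in the MSE is therefore at most
$$\frac{10\varepsilon\Phi(c)+2\varepsilon Q_P(\mu)}{\tilde p}\le\frac{15\varepsilon\Phi(c)}{p}.\qquad\square$$

The next proofs turn losses into counts. For a set $E$ of examples with multiplicities $\rho_e$, put $u_e=\sqrt{\rho_e}\,(1,w_e)$ and $E_x=\{e\in E:x\in e\}$. For $y\in\mathbb R^2$, define
$$H(y)=\{e\in E:|\langle u_e,y\rangle|>1\},\qquad M_x(y)=\max_{e\in E_x}|\langle u_e,y\rangle|,$$
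with $M_x=0$ if $E_x$ is empty. Each $M_x$ is a seminorm. For $y=(-c,1)$ and $e\in E$,
$$\rho_e(w_e-c)^2=\langle u_e,y\rangle^2=\int_0^\infty\mathbf 1[e\in H(y/\theta)]\,2\theta\,d\theta.\tag{3}$$

*Lemma 3:* There is a constant $C_1$ such that the following holds for $0<\eta<1$. Every weighted set of $m\ge C_1N\log(2/\alpha)/(\alpha\eta^2)$ examples has an $(8\eta,\alpha)$-coreset with at most $7m/8$ examples. The new multiplicities are integer multiples of the old ones.

*Proof:* **Step 1: reserved examples.** Let $r=\lfloor m/(5N)\rfloor$. For each value $x$ in turn, repeat the following $r$ times. Among the unreserved examples containing $x$, reserve a group of at most two, so that the vector $u_e$ of each of the others is a combination of their vectors with coefficients in $[-1,1]$. If the vectors span the plane, a pair of largest absolute determinant works by Cramer's rule. Otherwise a longest vector works. If no example remains, reserve nothing.

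Let $E$ be the set of unreserved examples, omitting one if necessary to make $|E|$ even. Then $|E|\ge3m/5-1\ge m/2\ge rN$.

For $y=(-c,1)$, each of the $r$ groups of $x$ has loss at least $M_x(y)^2/2$ at $c$. All groups are disjoint, and those of $x\in S$ lie in $U(S)$. Thus
$$r\sum_{x\in S}M_x(y)^2\le2Q_U(c).\tag{4}$$

**Step 2: tokens.** For each $x$ and each integer $j\ge1$, fix a $1/4$-net, in the seminorm $M_x$, of the ball $\{y:M_x(y)\le2^j\}$. The volume argument, applied modulo the kernel of $M_x$, gives a net with at most $(1+8\cdot2^j)^2\le81\cdot4^j$ points.

A *token* is a triple $a=(x,j,y')$ with $y'$ in this net. Its cost is $\kappa(a)=j$, and its set is
$$T_a=\{e\in E_x:|\langle u_e,y'\rangle|>3/4\}.$$
The cost $\kappa(R)$ of a set $R$ of tokens is the sum of their costs.

If $M_x(y)>1$, let $a(x,y)$ be a token $(x,j,y')$ with $j=\lceil\log_2M_x(y)\rceil$ and $M_x(y-y')\le1/4$. Then
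$$E_x\cap H(y)\subseteq T_{a(x,y)}\subseteq E_x\cap H(2y).\tag{5}$$

**Step 3: random halving.** For a finite nonempty token set $R$, let $\mathcal F_R$ consist of all sets
$$\Big\{e\in E:\ \Big(\sum\omega_a\Big)^2>\sum\phi_a\ \text{ and }\ \sum\langle u_e,\gamma_a\rangle^2>\sum\psi_a\Big\}.\tag{6}$$
Each sum is over the $a\in R$ with $e\in T_a$. The parameters $\omega_a,\phi_a,\psi_a\in\mathbb R$ and $\gamma_a\in\mathbb R^2$ are arbitrary. By Fact 2, $\mathcal F_R$ has VC dimension $O(|R|)=O(\kappa(R))$.

Draw $|E|/2$ independent uniform elements of $E$. Let $z_e$ be twice the number of times $e$ is drawn, minus 1, and write $z(F)=\sum_{e\in F}z_e$. Apply Fact 1 to $\mathcal F_R$ with
$$\nu=\frac\alpha8\Big(1+\frac{r\kappa(R)}{|E|}\Big),\qquad\delta'=\tfrac12\exp(-N-7\kappa(R)).$$
The sample is large enough when $C_1$ is large. Indeed, $\eta^2\nu|E|/2\ge\eta^2\alpha r(N+\kappa(R))/16$, while Fact 1 requires only $O((N+\kappa(R))\log(2/\alpha))$ for this quantity.

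The failure probabilities, summed over all $R$, are at most
$$\tfrac12\exp(-N)\prod_a\big(1+\exp(-7\kappa(a))\big)\le\tfrac12\exp\Big(-N+N\sum_{j\ge1}81\cdot4^j\exp(-7j)\Big)\le\tfrac12 .$$
We can therefore fix $z$ such that, for all $R$ and all $F\in\mathcal F_R$,
$$|z(F)|\le\eta\Big(|F|+\frac\alpha8\big(|E|+r\kappa(R)\big)\Big).\tag{7}$$

**Step 4: repairs.** A *test* is a triple $(S,t,y)$ with $y\in\mathbb R^2$. It determines
$$R=\{a(x,y):x\in S,\ M_x(y)>1\},\qquad T=\bigcup_{a\in R}T_a,\qquad F=P(S,t)\cap H(y).$$
If $e\in H(y)$, then $M_x(y)>1$ for all $x\in e$. By (5), such an $e$ lies in $T_a$ for exactly $|e\cap S|$ tokens $a\in R$. Together with (5), this gives $F\subseteq T\subseteq U(S)\cap H(2y)$.

Start with $E'=E$. As long as some test violates
$$|z(F\cap E')|\le\eta\big(|F\cap E'|+\alpha|T\cap E'|+\alpha r\kappa(R)\big),\tag{8}$$
delete its set $T$ from $E'$. Each round deletes at least one example, so the process ends. We claim that $|E\setminus E'|\le|E|/4$ at the end. We may assume that there was at least one round.

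Let round $i$ use the test $(S_i,t_i,y_i)$ with token set $R_i$, and let $F_i$ be its set $F\cap E'$ just before the deletion. The sets $F_i$ are disjoint. Call round $i$ positive if $z(F_i)>0$. Let $F^+$ be the union of the $F_i$ over positive rounds, let $F^-$ be the union over the other rounds, and put $R^*=\bigcup_iR_i$.

We show that $F^+\in\mathcal F_{R^*}$. Choose $\xi>0$ so that none of the finitely many numbers $\langle u_e,y_i\rangle^2$ lies in $(1,1+\xi]$. For a token $a$ that first appears in round $i$, set
$$\omega_a=K^{-i},\quad\phi_a=(t_i-\tfrac12)K^{-2i},\quad\psi_a=(1+\xi)K^{-2i},\quad\gamma_a=\mathbf 1[i\text{ positive}]\,K^{-i}y_i .$$

An example that is never deleted has empty sums in (6), so it lies neither in the set (6) nor in $F^+$. Now let $e$ be deleted in round $i$, and let $n_e\ge1$ be the number of tokens of $R_i$ whose sets contain $e$. No token of an earlier round contains $e$. Hence these $n_e$ tokens first appear in round $i$, and all other tokens containing $e$ first appear later.

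Multiply both inequalities in (6) by $K^{2i}$ and let $K\to\infty$. They become
$$n_e^2>n_e(t_i-\tfrac12),\qquad n_e\mathbf 1[i\text{ positive}]\langle u_e,y_i\rangle^2>n_e(1+\xi).$$
In neither can the two sides be equal. For large $K$, therefore, $e$ lies in the set (6) exactly when round $i$ is positive, $e\in H(y_i)$ and $n_e\ge t_i$. Since $n_e=|e\cap S_i|$ for $e\in H(y_i)$, this says that $e\in F^+$. As $E$ is finite, one $K$ works for all $e$. The same argument shows that $F^-\in\mathcal F_{R^*}$.

Add the violated inequalities (8), use $\sum_i\kappa(R_i)\ge\kappa(R^*)$, and apply (7) to $F^+$ and $F^-$:
$$\begin{aligned}
\eta\big(|F^+|+|F^-|+\alpha|E\setminus E'|+\alpha r\kappa(R^*)\big)&<z(F^+)-z(F^-)\\
&\le\eta\Big(|F^+|+|F^-|+\frac\alpha4\big(|E|+r\kappa(R^*)\big)\Big).
\end{aligned}$$
This proves the claim.

**Step 5: the coreset.** Give each $e\in E'$ the multiplicity $(1+z_e)\rho_e$, and leave all other examples unchanged. At least $|E|/2$ examples of $E$ were never drawn. At least $|E|/4\ge m/8$ of these lie in $E'$ and disappear.

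Fix $S,t,c$ and put $y=(-c,1)$. By (3),
$$\tilde Q_P(c)-Q_P(c)=\int_0^\infty z\big(P\cap H(y/\theta)\cap E'\big)\,2\theta\,d\theta .$$
The test $(S,t,y/\theta)$ satisfies (8). Hence the absolute value of $z(\cdot)$ in the integrand is at most
$$\eta\Big(|P\cap H(y/\theta)|+\alpha|U\cap H(2y/\theta)|+\alpha r\sum_{x\in S}\big|\{j\ge0:2^j\theta<M_x(y)\}\big|\Big).$$
Integrating and using (3) and (4), the error is at most
$$\eta\Big(Q_P(c)+4\alpha Q_U(c)+\tfrac43\alpha r\sum_{x\in S}M_x(y)^2\Big)\le8\eta\,\Phi(c).\qquad\square$$

*Lemma 4:* Every weighted set, even with real targets, has an $(\varepsilon,\alpha)$-coreset with $O(N\log(2/\alpha)/(\alpha\varepsilon^2))$ examples. If the original multiplicities are integers, so are the new ones.

*Proof:* Let $B=C_1N\log(2/\alpha)/\alpha$. While the size $m$ exceeds $(250/\varepsilon)^2B$, apply Lemma 3 with $\eta=\sqrt{B/m}$. Each step multiplies the size by at most $7/8$, so the accuracies sum to at most
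$$\frac{8\varepsilon/250}{1-\sqrt{7/8}}\le\frac\varepsilon2.$$
Now apply Lemma 1. □

*Lemma 5:* Let $0<\eta\le1/2$, $\Lambda=\ln(72n^2N/\delta)$ and $s=\lceil2\Lambda/(\alpha\eta^2)\rceil$. With probability at least $1-\delta$, the sampler outputs an $(\eta,\alpha)$-coreset with at most $n'=4sN(2+3\ln(nW))$ examples.

*Proof:* The owners and the numbers $\lambda_e,\rho_e$ depend only on the stream. The indicators $\chi_e$ of being kept are therefore independent.

*Size.* Consider the examples owned by one value. While their targets are all equal, the $i$-th has score $1/i$. The first different target has score at most 1. From then on, the integer matrix $G=\sum(1,w_e)^T(1,w_e)$ has determinant at least 1. By the matrix determinant lemma, each further example multiplies $\det G$ by $1/(1-\lambda_e)\ge\exp(\lambda_e)$.

Since $\det G\le n^2W^2$, the scores of these examples sum to at most $2+3\ln(nW)$. As $1/\rho_e\le2s\lambda_e$, the expected output size is at most $n'/2$. By Chernoff's bound, the size exceeds $n'$ with probability at most $\exp(-n'/6)\le\delta/2$.

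*Accuracy.* Only $E=\{e:\rho_e>1\}$ contributes to the error. Define $u_e$, $H$ and $M_x$ from $E$ and these $\rho_e$, while $Q$ refers to the input. For $e\in E$ we have $\rho_e\lambda_e\le1/s$, and so $\lambda_e\le1/2$. For every $x\in e$, the inequality $\lambda(e,x)\le\lambda_e$ then gives $\rho_e(w_e-c)^2\le2L_x(c)/s$. This remains true for the final $L_x$. Each example has one owner, so for $y=(-c,1)$,
$$\sum_{x\in S}M_x(y)^2\le2Q_U(c)/s.\tag{9}$$

The set $H(y)$ is determined by the face containing $y$ in an arrangement of at most $2n$ lines. There are thus at most $9n^2$ such sets. There are at most $N^j$ pairs $(S,t)$ with $t\le|S|=j$. Apply Fact 3 with $\tau=|S|\Lambda$ and take a union bound. Except with probability $\sum_{j\ge1}18n^2N^j\exp(-j\Lambda)\le\delta/2$, every set $F=P(S,t)\cap H(y)$ satisfies
$$\Big|\sum_{e\in F}(\chi_e-1/\rho_e)\Big|\le\eta\sum_{e\in F}1/\rho_e+|S|\Lambda/\eta .$$

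The set $P(S,t)\cap H(y/\theta)$ is unchanged when $S$ is replaced by $\{x\in S:M_x(y)>\theta\}$. Apply the last inequality with this smaller set and integrate against $2\theta\,d\theta$. By (3) and (9),
$$|\tilde Q_P(c)-Q_P(c)|\le\eta Q_P(c)+\frac\Lambda\eta\sum_{x\in S}M_x(y)^2\le\eta\,\Phi(c).\qquad\square$$

***Theorem 1:*** There is a one-pass algorithm that stores
$$O\Big(\frac{\log(2/\alpha)}{\alpha\varepsilon^2}\Big(\log\log\frac{nNW}{\delta}\Big)^3\Big)$$
examples per feature value, each in $O(k)$ words, and returns an $(\varepsilon,\alpha)$-coreset with probability at least $1-\delta$. In that event, (2) holds simultaneously for all profiles with $\|P\|_0\ge\alpha\|U\|_0>0$. In particular, the error in $MSE(P)$ is at most

- (a) $30\varepsilon\|P\|_2/\|P\|_0$, if also $\|P\|_2\ge\alpha\|U\|_2$;
- (b) $30\varepsilon\,MSE(P)$, if also $Q_P(\mu(P))\ge\alpha Q_U(\mu(P))$.

A deterministic algorithm achieves the same with $\log n$ in place of $\log\log(nNW/\delta)$.

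*Proof:* Run the sampler with $\eta=\varepsilon/4$, and abort if it keeps more than $n'$ examples. Let
$$h=\lceil\log_2(n'\alpha\varepsilon^2/N)\rceil=O(\log\log(nNW/\delta)).$$
Let $b=O(Nh^2\log(2/\alpha)/(\alpha\varepsilon^2))$ be the size bound of Lemma 4 for accuracy $\varepsilon/(4h)$. Since $b\ge N/(\alpha\varepsilon^2)$, at most $2^h$ blocks of level 0 are formed. No level exceeds $h$, and the memory holds $O(hb)$ examples and $3N$ counters.

Group the calls to REDUCE by level. The output then arises from the stream by one coreset step of accuracy $\varepsilon/4$ and at most $h$ steps of accuracy $\varepsilon/(4h)$. By Lemma 1 it is an $(\varepsilon,\alpha)$-coreset, and Lemma 2 gives (2). Taking $c=0$ gives (a), and taking $c=\mu(P)$ gives (b).

It remains to implement REDUCE in this space. Since $\lambda_e\ge1/n$, the sampler outputs integer multiplicities of sum at most $n^2$. By Lemma 1 and (1) with $S=X$, $t=1$ and $c\to\infty$, the total multiplicity stays below $2n^2$. REDUCE enumerates the integer multiplicity vectors in this range with at most $b$ nonzero entries. For each vector and each $(S,t)$, it checks that the two quadratics expressing (1) are nonnegative. This takes $O(b)$ further words, and Lemma 4 guarantees success.

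For the deterministic version, omit the sampler and take $h=\lceil\log_2n\rceil$. □

Part (a) is the guarantee of [1], now for all profiles together and with no condition on $\|P\|_1$. Adding a large constant to all targets leaves (2) unchanged, whereas the bound in (a) grows quadratically.

*Corollary 1:* Fix a class of tree shapes, with arbitrary leaf predictions, and an $(\varepsilon,\alpha)$-coreset. Among the trees whose leaves are $2\alpha$-regular in the coreset, choose one of least loss on the coreset. Its true loss is at most $1+5\varepsilon$ times that of any tree in the class whose leaves are $4\alpha$-regular in the stream.

*Proof:* By (1), $\tilde Q_U$ is within a factor $1\pm2\varepsilon$ of $Q_U$. A leaf that is $4\alpha$-regular in the stream has $\tilde Q_P\ge(4-5\varepsilon)\alpha Q_U\ge2\alpha\tilde Q_U$, so it is admitted. An admitted leaf has $(1+\varepsilon)Q_P\ge(2-5\varepsilon)\alpha Q_U$, and so $Q_P\ge\alpha Q_U$. Hence the loss of every admitted tree is preserved within a factor $1\pm2\varepsilon$. Finally, $(1+2\varepsilon)/(1-2\varepsilon)\le1+5\varepsilon$. □

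For one profile, the stronger error bound needs no more space than [1]. The proof is a direct use of coordinated leverage score sampling, cf. [18]. As with hash values in [1], we count a random number as one word.

*Proposition 1:* With $O(\frac1{\alpha\varepsilon^2}\log\frac1\delta)$ expected words per value, each fixed profile with $\|P\|_0\ge\alpha\|U\|_0>0$ satisfies (2) with probability at least $1-\delta$.

*Proof:* Let $v_e=(1,w_e)^T$ and $G_A=\sum_{e\in A}v_ev_e^T$. Let $G_x$ be this matrix for the examples containing $x$, and put $s=32\ln(6/\delta)/(\alpha\varepsilon^2)$. Draw a uniform $\zeta_e\in[0,1]$ for each example. Each $x\in e$ keeps the position of $e$, $w_e$ and $\zeta_e$ as long as $\zeta_e\le s\,v_e^TG_x^+v_e$, where $G_x^+$ is the pseudoinverse. These scores only decrease and sum to at most 2, which gives the space bound.

An example of $P$ appears in $t$ of the lists for $S$ with probability $p_e=\min(1,\,s\min_{x\in e\cap S}v_e^TG_x^+v_e)$. No other example does. Give the examples that appear $t$ times the multiplicity $1/p_e$. If $p_e<1$, then for the minimizing $x$,
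$$v_ev_e^T/p_e\preceq G_x/s\preceq(G_P+\alpha G_U)/(\alpha s).$$

Choose coordinates in which $G_P+\alpha G_U$ is the identity on its range. Each entry of $\alpha s(\tilde G_P-G_P)$ satisfies the hypothesis of Fact 3 with $v=2\alpha s$. Take $\eta=\varepsilon/8$ and $\tau=\ln(6/\delta)$. With probability at least $1-\delta$, all entries of $\tilde G_P-G_P$ are at most $\varepsilon/2$ in absolute value. Its spectral norm is then at most $\varepsilon$. This gives (1) for $P$, and Lemma 2 applies. □

## VI. Least Absolute Deviation

In this section only, let $Q_A(c)=\sum_{e\in A}\rho_e|w_e-c|$, so that $LAD(P)=\min_cQ_P(c)/\|P\|_0$.

***Theorem 2:*** For this loss, $(\varepsilon,\alpha)$-coresets with $O(\frac{\log(2/\alpha)}{\alpha\varepsilon^2})$ examples per value exist. A deterministic one-pass algorithm finds a coreset using $O(\log^3n)$ times that space. Bound (2) holds with LAD in place of MSE, simultaneously for all profiles with $\|P\|_0\ge\alpha\|U\|_0>0$.

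*Proof:* In Lemma 3, take $u_e=\rho_e(1,w_e)$ and integrate against $d\theta$. Inequality (4) becomes $r\sum_{x\in S}M_x(y)\le Q_U(c)$. Steps 2–4 are unchanged. Step 5 gives the error
$$\eta\Big(Q_P(c)+2\alpha Q_U(c)+2\alpha r\sum_{x\in S}M_x(y)\Big)\le8\eta\,\Phi(c).$$
Lemmas 1 and 4 and the deterministic algorithm follow as before. Condition (1) is now piecewise linear, so REDUCE checks it at the targets and as $c\to\pm\infty$.

In Lemma 2, obtain $|\tilde p-p|\le2\varepsilon p$ by dividing by $|c|$, and use $\Phi(c')\le\Phi(c)+2p|c-c'|$. A minimizer $c'$ of $Q_P$ satisfies $p|c-c'|\le Q_P(c)+Q_P(c')\le2Q_P(c)$, and the same holds on the coreset. Hence $\Phi\le10\Phi(c)$ at both minimizers, and the proof ends as before. □

## VII. Processing Time

The sampler evaluates $k$ scores and updates three counters, so it takes $O(k)$ arithmetic operations per example. By Lemma 5 with $\eta=\varepsilon$, the sampler alone gives the error bounds of Theorem 1 and Corollary 1 with
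$$O\Big(\frac{\log(nN/\delta)\log(nW)}{\alpha\varepsilon^2}\Big)$$
examples per feature value. This is the variant suited to real-time use. REDUCE takes exponential time, and we do not claim an efficient construction at the optimal size. In both variants, a profile is evaluated by one scan of the summary.

## VIII. Lower Bounds

Our arguments follow the approach of the cut sketch lower bounds in [19]. The factor $\log(1/\alpha)$ arises as it does for dispersers [20], and encoding independent data in additional features is familiar from itemset sketches [21].

Let $\varepsilon$ and $\alpha$ be below a sufficiently small absolute constant. Put $g=\lfloor1/(10\alpha)\rfloor$ and $q=\lfloor c_0\varepsilon^{-2}\ln g\rfloor$, where $c_0>0$ is a small constant. Let $m$ be a positive multiple of $g$.

*Lemma 6:* Let $\Delta$ be a real $q\times m$ matrix with at least a quarter of its entries in $\{\pm1\}$. There are $\xi\in\{\pm1\}^q$ and a set $J$ of $m/g$ columns such that
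$$\sum_{l\in J}\sum_i\xi_i\Delta_{il}\ge100\varepsilon q|J|.$$

*Proof:* At least $m/8$ columns have at least $q/8$ entries in $\{\pm1\}$. Fix such a column and choose $\xi$ uniformly.

A sum of $q'$ independent uniform signs is at least $u$ with probability at least $c_1\exp(-c_2u^2/q')$, for $0\le u\le q'$ and absolute constants $c_1,c_2>0$ (see [22]). For small $c_0$, the $\pm1$ entries thus contribute at least $100\varepsilon q$ with probability at least $c_1/\sqrt g$. Independently, the other entries contribute a nonnegative amount with probability at least $1/2$.

For small $\alpha$ we have $c_1/(2\sqrt g)\ge8/g$. The expected number of columns with sum at least $100\varepsilon q$ is therefore at least $m/g$. □

***Theorem 3:*** Let $N\ge C(k+\varepsilon^{-2}\log(1/\alpha))/\alpha$, where $C$ is a sufficiently large constant.

- (i) For $k\ge2$, there is a data set all of whose $(\varepsilon,\alpha)$-coresets have $\Omega(N\log(1/\alpha)/(\alpha\varepsilon^2))$ examples.
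- (ii) Let $k\ge3$. Suppose that, with probability at least $2/3$, a data structure estimates $MSE(P)$ within $\varepsilon\|P\|_2/\|P\|_0$ simultaneously for all profiles of three disjunctions with $\|P\|_\ell\ge\alpha\|U\|_\ell$ for $\ell=0,1,2$. Then it uses $\Omega(kN\log(1/\alpha)/(\alpha\varepsilon^2))$ bits, even for targets in $\{1,2\}$.

*Proof:* Choose $m\in[N/4,N/2]$. Both constructions use at most $m+2gq+2gk\le N$ values.

(i) The first feature takes values in $[g]\times[q]$, viewed as $g$ groups of $q$ rows. The second takes $m$ values, viewed as columns. The other features are constant. There is one example with target 1 for each row and column, so $Q_A(0)=|A|$.

Suppose that a coreset omits at least a quarter of the examples. Then it omits at least a quarter of some group. Apply Lemma 6 to the matrix of new multiplicities minus 1 in that group. Consider the two profiles with columns $J$ and with the rows of the group where $\xi_i=1$ and $\xi_i=-1$, respectively. Their absolute errors sum to at least $100\varepsilon q|J|$.

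Each of their unions has at most $2qm$ examples. Thus (1) permits a total error of only $\varepsilon(q|J|+4\alpha qm)\le2\varepsilon q|J|$, a contradiction. Every coreset therefore has more than $3gqm/4$ examples.

(ii) Now the rows are triples $(a,i,\sigma)\in[g]\times[q]\times\{\pm1\}$, and there are again $m$ columns. Each feature $j\ge3$ has its own copy of the domain $[g]\times\{\pm1\}$. An array of $(k-2)gqm$ signs $Z_{jail}$ defines four examples for each row $(a,i,\sigma)$ and column $l$:

- three with target 1, in which every feature $j\ge3$ equals $(a,1)$;
- one with target 2, in which feature $j$ equals $(a,\sigma Z_{jail})$.

Given $j$, $a$, $\xi$ and a set $J$ of $m/g$ columns, let $P$ require a row in $\{(a,i,\xi_i):i\in[q]\}$, a column in $J$, and the value $(a,1)$ of feature $j$. It has $3q|J|$ examples with target 1 and $\tau q|J|$ examples with target 2, where
$$\tau=\frac1{q|J|}\sum_{l\in J}\sum_i\frac{1+\xi_iZ_{jail}}2\in[0,1].$$

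Its union meets at most $4qm$ row–column pairs, each of which contributes at most 7 to $\|U\|_\ell$. Hence $\|P\|_\ell/\|U\|_\ell\ge3/(28g)\ge\alpha$. Moreover, $MSE(P)=3\tau/(3+\tau)^2$, whose derivative on $[0,1]$ is at least $3/32$. The permitted error is at most $4\varepsilon$.

By the Gilbert–Varshamov bound, there are $2^{\Omega(kgqm)}$ arrays that pairwise differ in at least a quarter of their entries. Any two of them, $Z$ and $Z'$, differ in at least a quarter of some slice $(j,a)$. Lemma 6, applied to that slice of $(Z-Z')/2$, gives a profile whose two values of $\tau$ differ by at least $100\varepsilon$. Its two MSE values differ by more than $9\varepsilon$, so no answer is correct for both arrays.

Fix the random bits so that the data structure succeeds on at least two thirds of the arrays. These arrays must lead to distinct memory states, which requires $\Omega(kgqm)$ bits. □

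## IX. Conclusions and Future Directions

In the range of Theorem 3, the optimal size of a coreset for all profiles is $\Theta(\frac{\log(1/\alpha)}{\alpha\varepsilon^2})$ examples per feature value. The one-pass algorithm is optimal among all data structures up to the word size and the cube of a doubly logarithmic factor.

Two questions remain open. The first is whether the optimal size can be reached in polynomial time. The second is whether the streaming overhead can be removed, as it has been for clustering and subspace embeddings [23]. Our results are theoretical, and the sampler has yet to be evaluated on real data.

## References

[1] K. Kutzkov, M. Niepert, and M. Ahmed, "Scalable regression tree learning in data streams."

[2] R. Pagh, M. Stöckel, and D. P. Woodruff, "Is min-wise hashing optimal for summarizing set intersection?" in *PODS*, 2014.

[3] H. Pham, H. Ta, and H. T. Vu, "Finding decision tree splits in streaming and massively parallel models," arXiv:2403.19867.

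[4] H. Ta and H. T. Vu, "Nearly optimal bounds for computing decision tree splits in data streams," in *ESA*, 2026.

[5] I. Jubran, E. E. Sanches Shayda, I. Newman, and D. Feldman, "Coresets for decision trees of signals," in *NeurIPS*, 2021.

[6] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[7] N. Bansal, O. Svensson, and L. Trevisan, "New notions and constructions of sparsification for graphs and hypergraphs," in *FOCS*, 2019.

[8] E. Pelleg and S. Živný, "Additive sparsification of CSPs," in *ESA*, 2021.

[9] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147.

[10] J. Brakensiek and V. Guruswami, "Redundancy is all you need (for CSP sparsification)," arXiv:2411.03451.

[11] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *STOC*, 2004.

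[12] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, 1992.

[13] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs," *Random Struct. Algorithms*, vol. 27, 2005.

[14] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *APPROX/RANDOM*, 2016.

[15] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[16] V. Cohen-Addad, D. P. Woodruff, and S. Zhou, "Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space," in *FOCS*, 2023.

[17] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[18] M. Daliri, J. Freire, D. Li, and C. Musco, "Matrix product sketching via coordinated sampling," in *ICLR*, 2025.

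[19] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang, "On sketching quadratic forms," in *ITCS*, 2016.

[20] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

[21] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman, "Space lower bounds for itemset frequency sketches," in *PODS*, 2016.

[22] J. Matoušek and J. Vondrák, *The Probabilistic Method*, lecture notes, Charles University, Section 7.3.

[23] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou, "Space-optimal streaming algorithms via efficient encodings," arXiv:2611.40650.
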